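# A Second Line Can Make the Line-Constrained k-median NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the line-constrained $k$-median problem, $n$ weighted demand points in the plane are served by $k$ facilities on a prescribed line. In $L_1$ and $L_\infty$ the problem can be solved in near-linear time for every line. We show that this tractability can be lost with one more line, and we classify all fixed pairs of rational lines in both metrics. In $L_\infty$ the problem is NP-hard if the slopes are $a$ and $-b$ for distinct positive $a,b$, and polynomial otherwise. The same holds in $L_1$ after a rotation by 45°. For the hard pairs, the running time $n^{\mathcal O(\sqrt k)}$ is optimal under the Exponential Time Hypothesis. For two perpendicular rational lines that are parallel neither to the axes nor to the diagonals, NP-hardness holds in every $L_\alpha$ with rational $\alpha\ge1$ other than $\alpha=2$.

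**Keywords:** k-median · Lower bounds · Dynamic programming

## 1 Introduction

An instance of the planar $k$-median problem consists of a set $P$ of $n$ *demand points* with positive weights $w(p)$, and an integer $k$. The task is to choose a set $Q$ of at most $k$ *facilities* minimizing

$$\mathrm{cost}(Q)=\sum_{p\in P}w(p)\cdot d(p,Q),\qquad\text{where } d(p,Q)=\min_{q\in Q}d(p,q).$$

We measure distances in $L_\alpha$, given by the norm $(|x|^\alpha+|y|^\alpha)^{1/\alpha}$, or in $L_\infty$, given by $\max(|x|,|y|)$. The problem is NP-hard in $L_1$ and $L_2$ [9], which motivates restricting $Q$ to a simple set such as a straight road.

Wang and Zhang [10] gave efficient algorithms in $L_1$ and $L_\infty$ for facilities on a horizontal line. Gawrychowski and Zatorski [6] removed the assumption on the direction. They reduced the problem on any line to a minimum weight path with a prescribed number of links in a concave Monge DAG, whose edge weights take $\mathcal O(\log n)$ time each. With the recent path algorithm of Chi and Lian [3], this gives $\mathcal O(n\log^2n)$ time. Only logarithmic factors remain to be gained for one line, so we ask how far the constraint itself can be relaxed.

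The next case is the *two-line $k$-median problem*, in which $Q\subseteq\chi=\chi_1\cup\chi_2$ for two lines $\chi_1,\chi_2$. The closest earlier work that we know of concerns the Euclidean $k$-center problem. Bhattacharya et al. [1] solved it in $\mathcal O(n\log^2n)$ time on two parallel lines and, without weights, on two perpendicular lines. With no line constraint, Cohen-Addad et al. [4] proved an $n^{\Omega(\sqrt k)}$ lower bound under the Exponential Time Hypothesis (ETH) for planar Euclidean $k$-median with penalties. We are not aware of a hardness result for $k$-median on two lines.

We show that for two lines the directions decide the complexity. Call a pair of lines *twisted in $L_\infty$* if their slopes are $a$ and $-b$ with $0<a,b<\infty$ and $a\ne b$. Call it *twisted in $L_1$* if it is twisted in $L_\infty$ after a rotation by 45°. For example, the coordinate axes are twisted in neither metric, while the perpendicular lines $y=2x$ and $y=-x/2$ are twisted in both.

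The table lists the results for fixed lines with rational coefficients. Entries starting with "not" assume ETH. An instance is *$\Phi$-bounded* if $n\le\Phi$ and all coordinates and weights are integers of absolute value at most $\Phi$.

| Metric | Facility lines | Complexity |
|---|---|---|
| *Previous results [3, 6]* | | |
| $L_1$, $L_\infty$ | one | $\mathcal O(n\log^2n)$ |
| *Our results* | | |
| $L_1$, $L_\infty$ | two, not twisted | $n^{\mathcal O(1)}$ |
| $L_1$, $L_\infty$ | two, twisted | NP-hard; $n^{\mathcal O(\sqrt k)}$; not $f(k)\,n^{o(\sqrt k)}$ |
| $L_1$, $L_\infty$ | two, twisted, $\Phi$-bounded input | $\Phi^{\mathcal O(\log\Phi)}$; not $\Phi^{o(\log\Phi)}$ |
| $L_\alpha$, rational $\alpha>1$, $\alpha\neq2$ | two, perpendicular, neither axis-parallel nor diagonal | NP-hard; not $f(k)\,n^{o(\sqrt k)}$ |
| $L_2$ | any two, facilities from a given list | polynomial on a real RAM with square roots |

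The NP-hardness proofs use exponentially large coordinates and weights. As the row on $\Phi$-bounded inputs shows, polynomially bounded numbers make the problem quasi-polynomial in $L_1$ and $L_\infty$. We also obtain NP-hardness in these two metrics for facilities on a single non-crossing path with four bends.

The hardness comes from a spiral. Two crossing lines form four rays. From a point on one ray, take the ball that touches this ray there and also touches the next ray, and move to the second point of contact. For Euclidean disks, four such steps return to the start, because the two tangent segments from a point have equal length. This equality is special to the Euclidean norm [11]. On twisted lines the walk spirals outwards, and we lay out a large grid along it, one diagonal per step.

## 2 Preliminaries

Throughout, the metric and two distinct rational lines are fixed, and hidden constants may depend on them. Running times from here on omit factors polynomial in the length of the input.

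Our reductions start from the following variant of Marx's grid tiling problem (see [5]).

**Definition 1.** *A grid instance of size $m$ over $N$ values has the vertex set $\{1,\dots,m\}^2$. Every horizontal edge $(i,j)(i+1,j)$ has a list of allowed pairs of values, and some vertical edges $(i,j)(i,j+1)$ are marked. An assignment of values $z_v\in\{0,\dots,N-1\}$ to the vertices is satisfying if every horizontal edge gets an allowed pair and every marked edge gets two equal values.*

**Lemma 2.** *Given a graph $G=(V,E)$ and $h\le|V|$, we can construct in polynomial time a grid instance with $m=2h$ and $N=|V|^3$ that is satisfiable if and only if $G$ has a clique of size $h$.*

*Proof.* The values are triples $(x^0,x^1,y)\in V^3$, and only the rows $j\le h$ are constrained. Every horizontal edge in row $j$ requires its ends to agree on $x^{j\bmod2}$. The edge between columns $2i-1$ and $2i$ also requires agreement on $y$. It further requires $x^{j\bmod 2}$ and $y$ to be equal if $i=j$, and adjacent in $G$ otherwise. For $j<h$, we mark the edges between rows $j$ and $j+1$ in the columns that have the parity of $j$.

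In a satisfying assignment, row $j$ has a common value $a_j$ of $x^{j\bmod2}$, and columns $2i-1,2i$ have a common value $b_i$ of $y$ in the first $h$ rows. Then $a_j=b_j$, and $a_jb_i\in E$ for $i\ne j$, so $a_1,\dots,a_h$ form a clique.

Conversely, given a clique $a_1,\dots,a_h$, put $y=a_i$ in columns $2i-1,2i$ and $x^{j\bmod2}=a_j$ in row $j$. Each grid vertex lies on at most one marked edge. If this edge leads to row $j'$, set the remaining component to $a_{j'}$. □

We will express constraints as sums of absolute values, using the standard fact that adding a large quadratic makes a function convex.

**Lemma 3.** *Let $X\subset\mathbb R$ be finite, $M\ge1$, and $F(x)=Mx^2-\theta(x)$. Assume that either $\theta=0$, or $\theta:X\to\{0,1\}$ and the elements of $X$ are at least 1 apart. Then there are weights $0\le\omega_c\le M\cdot\mathrm{diam}(X)+2$ such that $\frac12\sum_{c\in X}\omega_c|x-c|$ and $F(x)$ differ on $X$ by an affine function.*

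*Proof.* Interpolate $F$ linearly between consecutive elements of $X$. Let $\omega_c$ be the increase of the slope at $c$, and let $\omega_c=0$ at the two extreme elements. The difference of the two functions then has no breakpoints. If $c^-$ and $c^+$ are the neighbors of $c$, the quadratic term contributes $M(c^+-c^-)$ to $\omega_c$. In the second case this is at least 2, while $\theta$ contributes at most 2 in absolute value. □

One upper bound uses a special case of the Disjoint Network Coverage algorithm of Marx and Pilipczuk, in which all objects are single vertices of radius zero.

**Lemma 4 ([8]).** *Consider a planar graph with positive edge lengths, a set $\mathcal M$ of its vertices, and a set of clients, each with a vertex, a sensitivity and a prize. A client is covered by a vertex whose distance from it is at most its sensitivity. We can find $k$ vertices of $\mathcal M$ that maximize the total prize of the covered clients in $|\mathcal M|^{\mathcal O(\sqrt k)}$ time, up to a polynomial factor.*

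## 3 Normalizing Problem Instances

The map $(x,y)\mapsto(x-y,x+y)$ turns $L_1$ distances into $L_\infty$ distances. Of these two metrics it therefore suffices to treat $L_\infty$, where balls are axis-parallel squares.

Whenever the lines cross, we move the crossing to the origin. After a reflection, one of the following holds.

1. Both lines have direction vectors with nonnegative coordinates. This covers parallel lines and all pairs containing a horizontal or vertical line.
2. The lines are $\chi_1:y=ax$ and $\chi_2:y=-bx$ with $a\ge b>0$. They are twisted exactly when $a>b$.

**Definition 5.** *A cobweb with ratio $\mu\ge1$ is a sequence of nonzero vectors $(e_r)_{r\in\mathbb Z}$ with algebraic coordinates such that $e_0\in\chi_1$, $e_1\in\chi_2$ and $e_{r+2}=-\mu e_r$. We call $t$ the parameter of the point $te_r$ with respect to $e_r$.*

In the second case we use the cobweb

$$\mu=a/b,\qquad e_0=(1,a),\qquad e_1=(-\mu,a).$$

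Consecutive vectors lie in adjacent quadrants. They share their $y$-coordinate for even $r$ and their $x$-coordinate for odd $r$. Hence, for every $r$, a symmetry of the square maps $e_r,e_{r+1}$, in either order we like, to

$$(A,H)\quad\text{and}\quad(-A',H),\qquad A,A',H>0.$$

We call this the *standard position*. The other two rays then lie in the lower halfplane.

Finally, we discretize as in [6]. We have $\max(|x|,|y|)=(|x+y|+|x-y|)/2$. So the cost of serving a fixed set of demand points from one facility is convex and piecewise linear along a line. It attains its minimum where this line crosses a line of slope $\pm1$ through a demand point. The set $\mathcal M$ of these *median candidates* on $\chi$ has at most $4n$ elements and contains an optimal solution. We may assume $k\le|\mathcal M|$.

## 4 Computing k-median by Sweeping

We first replace the demand points by balls. For $p\in P$, let $d_1\le\dots\le d_s$ be its distances to the $s=|\mathcal M|$ candidates, and let $B(p,d_i)$ be the closed ball of radius $d_i$ around $p$. For nonempty $Q\subseteq\mathcal M$,

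$$d(p,Q)=d_1+\sum_{i<s}(d_{i+1}-d_i)\cdot[\,B(p,d_i)\cap Q=\emptyset\,].\tag{1}$$

Give $B(p,d_i)$ the *penalty* $w(p)(d_{i+1}-d_i)$. We then have to minimize the total penalty of the balls missed by $Q$.

**Definition 6.** *A track is a line, ray, segment or point in $\chi$ whose points are labeled with times, strictly increasing along the track. A sweep consists of tracks covering $\mathcal M$ and a time $\tau(B)$ for every ball $B$, such that whenever $B$ meets a track, it contains an endpoint of this track or its point with time $\tau(B)$.*

**Lemma 7.** *In any norm, given a sweep with $J$ tracks, we can find an optimal $Q\subseteq\mathcal M$ in $(n|\mathcal M|)^{\mathcal O(J)}$ time.*

*Proof.* Assign every candidate to one track containing it, and sort all candidates by time as $c_1,\dots,c_s$. Given $Q$ and $0\le i\le s$, each track has four *guards*, any of which may be absent. They are its *first* and *last* facility, its *previous* facility (the last one among $c_1,\dots,c_i$), and its *next* facility (the first one among $c_{i+1},\dots,c_s$).

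Let $i(B)$ be the number of candidates with time at most $\tau(B)$. Suppose that $B$ contains a facility $q$. By convexity, $B$ contains the part of the track from $q$ to an endpoint or to the point with time $\tau(B)$. This part contains a guard for $i=i(B)$. Hence $B$ is missed by $Q$ exactly when it is missed by these guards.

Build a DAG whose nodes consist of $i$, the number of facilities among $c_1,\dots,c_i$, and the $4J$ guards. The weight of a node is the total penalty of the balls with $i(B)=i$ that contain no guard. At $i=0$ the count is zero, and each track is either empty or has any first and last guards in this order, no previous guard, and next equal to first.

When passing from $i-1$ to $i$, nothing else changes unless $c_i$ is the next guard of its track. In that case the count increases and $c_i$ becomes the previous guard. The new next guard is absent if $c_i$ is the last guard, and otherwise is any later candidate of the track up to the last guard.

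Paths from $i=0$ to $i=s$ that end with count $k$ correspond to the sets $Q$ of size $k$, and their weights are the total penalties. The DAG has $s^{\mathcal O(J)}$ nodes. □

**Theorem 8.** *In $L_1$ and $L_\infty$, the two-line $k$-median problem can be solved in time*

*(a) $n^{\mathcal O(1)}$ if the lines are not twisted,*

*(b) $n^{\mathcal O(\log\Phi)}$ on $\Phi$-bounded instances,*

*(c) $n^{\mathcal O(\sqrt k)}$ in general.*

*Proof.* In the first case of Sect. 3, the tracks are the two lines and the time of $(x,y)$ is $x+y$. On either line, the point with the same time as $p$ has the form $p+(\varepsilon,-\varepsilon)$. Moving from it along the line weakly increases both coordinates or weakly decreases both, so one coordinate keeps differing from that of $p$ by at least $|\varepsilon|$. This point is therefore a nearest point to $p$, and we let $\tau(B)$ be the time of the center of $B$.

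In the second case, consider a square $B$ that avoids the origin. By convexity it meets at most two rays, and they are adjacent. Suppose that it contains $t_1e_r$ and $t_2e_{r+1}$ with $t_1,t_2>0$. Then it contains their bounding box, and the standard position shows that

$$te_r\in B\quad\text{and}\quad te_{r+1}\in B\qquad\text{for }t=\min(t_1,t_2).\tag{2}$$

If $\mu=1$, the tracks are the four rays and $te_r$ has time $t$. This is well defined since $e_{r+4}=e_r$. A square containing the origin contains the endpoints of all tracks, a square meeting only one ray can use the time of any of its points on that ray, and (2) handles the rest. Lemma 7 now gives (a).

If $\mu>1$, the tracks are the origin and the segments $\sigma_r=\{te_r:1\le t\le\mu^2\}$, where $te_r$ has time $t$. These segments tile the four open rays. A square containing the origin contains the inner endpoint of every track that it meets. For any other square $B$ meeting $\chi$, choose $te_r\in B$, as in (2) if $B$ meets two rays. Shifting $r$ by a multiple of 4, we may assume $1\le t\le\mu^2$, and we set $\tau(B)=t$. This takes care of $\sigma_r$ and $\sigma_{r+1}$. By convexity, $B$ contains an endpoint of any other track that it meets.

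In a $\Phi$-bounded instance the candidates have bounded denominators, so the nonzero ones have norms between $\Omega(1)$ and $\mathcal O(\Phi)$. Only $\mathcal O(\log\Phi)$ tracks contain a candidate, and we discard the others. This gives (b).

For (c), work in $L_1$ and draw the horizontal and vertical lines through $P\cup\mathcal M$. Distances in the resulting planar grid are $L_1$ distances. Apply Lemma 4 with one client per ball in (1), using its radius as the sensitivity and its penalty as the prize. □

## 5 Encoding Grids on Twisted Lines

We represent each vertex of a grid instance by a facility that slides along a short segment. A demand point at almost the same distance from two such facilities pays the minimum of two linear functions of their positions. The following definition isolates this property, so that the reduction applies to other metrics as well.

Fix a cobweb, $r\in\{0,1\}$ and $\delta\in\{1,-3\}$. Let $\ell\ge1$, let $\Delta/\ell$ exceed a sufficiently large constant, and let $t\in[\Delta^3/2,2\Delta^3]$. A finite set $Q\subset\chi$ is a *pattern with offsets* $x,x'\in[0,\ell]$ if:

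- it contains the two *designated* points $(t+x)e_r$ and $(t+\delta\Delta+x')e_{r+1}$,
- the parameters of its other points on the ray of $e_r$ differ from $t$ by at least $4\Delta-\ell$,
- the parameters of its other points on the ray of $e_{r+1}$ differ from $t+\delta\Delta$ by at least $4\Delta-\ell$.

**Definition 9.** *A coupling for $(r,\delta)$ with nonzero constant coefficients $\lambda,\lambda'$ is a rule which, given $t,\Delta$ and $c$ with $|c|\le(|\lambda|+|\lambda'|)\ell$, produces a point $p$ of norm $\mathcal O(t)$, a positive factor $\eta=\mathcal O(t)$ and a number $D$, such that every pattern satisfies*

$$\eta\cdot d(p,Q)=D+\min(\lambda x-c,\ \lambda'x')+\mathcal O(\ell^2/\Delta).$$

*The rule uses $\mathcal O(1)$ arithmetic operations, and all its constants, including $\lambda,\lambda'$, are algebraic. The coupling is positive or negative according to the sign of $\lambda\lambda'$. A cobweb is good if $\mu>1$ and, for both values of $r$, it has couplings of both signs for $\delta=1$ and a negative coupling for $\delta=-3$.*

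By scaling $\eta$, $D$ and $c$ by a constant, we may always assume $|\lambda|,|\lambda'|\ge1$.

**Lemma 10.** *Twisted lines in $L_\infty$ have a good cobweb.*

*Proof.* Take the cobweb of Sect. 3 and let $s=\min(t,t+\delta\Delta)$. Use the standard position in which the designated points with zero offsets are

$$q=s(A,H)\quad\text{and}\quad q'=(s+|\delta|\Delta)(-A',H).$$

The other points of a pattern on the ray of $q$ have parameters at most $s-4\Delta+\ell$ or at least $s+4\Delta-\ell$. On the ray of $q'$ they have parameters at most $s-\Delta+\ell$ or at least $s+(|\delta|+4)\Delta-\ell$.

Consider two squares whose left sides pass through $q'$.

1. The first has its right side at abscissa $As$ and its bottom at height $H(s-\Delta/2)$. The point $q$ lies on its right side.
2. The second has its right side at abscissa $A(s+\Delta)$ and its bottom at height $Hs$. The point $q$ lies on its bottom side.

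Both squares have side length $\Omega(\Delta^3)$, and $q,q'$ are at distance $\Omega(\Delta)$ from their corners. All non-designated points of the pattern lie to the left of, to the right of, or below each square, at distance $\Omega(\Delta)$. Now move the center of the square and the points $q,q'$ by $\mathcal O(\ell)$. The designated points remain the two nearest ones, and each of the two distances is still determined by the same coordinate.

Let $\rho$ be the radius of the square, and let $p$ be its center shifted to the right by $y=\mathcal O(\ell)$. If $q,q'$ have offsets $x_1,x_2$, their distances from $p$ are exactly

$$\begin{aligned}&\rho+Ax_1-y\quad\text{and}\quad\rho+A'x_2+y&&\text{for the first square,}\\&\rho-Hx_1\quad\text{and}\quad\rho+A'x_2+y&&\text{for the second.}\end{aligned}$$

A suitable $y$ produces the required difference $c$. With $\eta=1$, the first square gives a positive coupling and the second gives a negative one. □

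We now describe the reduction for any good cobweb. Take a grid instance of size $m$ over $N\ge2$ values. Let $\Lambda$ be an integer bounding the absolute values of all coefficients of the couplings. For a sufficiently large constant $C$, put

$$k=m^2,\qquad K=\Lambda N,\qquad\ell=KN,\qquad\Delta=Cm^2N^2\ell^3,\qquad T=\Delta^3.$$

**Slots.** A vertex $v=(i,j)$ gets the *layer* $r(v)=i+j$ and the parameter $t(v)=T+(i-3j)\Delta$. Let $g_v=1$ in even layers and $g_v=K$ in odd layers, and define

$$q_v(z)=(t(v)+g_vz)\,e_{r(v)}.$$

The *slot* of $v$ is $I_v=\{q_v(z):0\le z\le N-1\}$. It lies inside the *cell* $U_v=\{te_{r(v)}:|t-t(v)|\le\Delta\}$. A real vector $z\in[0,N-1]^k$ defines the *canonical* solution $Q(z)$, which consists of the points $q_v(z_v)$.

Within a layer, the values $t(v)$ differ by nonzero multiples of $4\Delta$. All parameters in all cells are within $4m\Delta$ of $T$, which is an arbitrarily small fraction of $T$. Let $r=r(v)$. Since $e_{r+2i}=(-\mu)^ie_r$ and $\mu>1$, the cells of other layers on the line of $U_v$ are at distance $\Omega(T\|e_r\|)$ from $U_v$. So is the whole other line. Hence the cells are disjoint and have the following properties.

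- (S1) Every point of $\chi\setminus U_v$ is at distance at least $\Delta\|e_r\|/2$ from $I_v$.
- (S2) Every point of $I_v$ is closer to all points of $U_v$ than to any other cell.
- (S3) Let $uv$ be an edge with $r(v)=r(u)+1$. Then $t(v)=t(u)+\delta\Delta$, with $\delta=1$ for a horizontal edge and $\delta=-3$ for a vertical one. After division by $(-\mu)^{\lfloor r(u)/2\rfloor}$, the set $Q(z)$ is a pattern for $(r(u)\bmod2,\delta)$ and $t=t(u)$, with offsets $x=g_uz_u$ and $x'=g_vz_v$.

**Edge points.** Take an edge $uv$ as in (S3) and a coupling for it. The *form* of the coupling is

$$\xi=\lambda g_uz_u-\lambda'g_vz_v.$$

Let $X$ be the set of its at most $N^2$ values for integer $z$, and let $F$ and $\omega_c$ be as in Lemma 3. To *subtract $F(\xi)$* means to create one demand point for every $c\in X$. We take $p$ and $\eta$ from the coupling, and place weight $\omega_c\eta/\mu^{\lfloor r(u)/2\rfloor}$ at $(-\mu)^{\lfloor r(u)/2\rfloor}p$.

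By (S3), the cost of this point in $Q(z)$ is within $\mathcal O(\omega_c\ell^2/\Delta)$ of its *ideal cost*

$$\omega_c\bigl(D+\min(\lambda x-c,\lambda'x')\bigr)=\omega_c\Bigl(D+\frac{\lambda x+\lambda'x'-c}{2}-\frac{|\xi-c|}{2}\Bigr).$$

The ideal cost is concave in $z$. For integer $z$, its sum over $c$ is $-F(\xi)$ plus an affine function of $z$.

For a horizontal edge, let $\xi$ be the form of the positive coupling, with coefficients $\lambda,\lambda'$. Let $\zeta$ be the form of the negative coupling, with coefficients $\bar\lambda,\bar\lambda'$. In $\xi$, one variable is multiplied by a number of absolute value in $[1,\Lambda]$, and the other by a number of absolute value at least $\Lambda N$. So distinct integer pairs $(z_u,z_v)$ give values of $\xi$ at least 1 apart. We can therefore define $\theta(\xi)$ to be 0 for the allowed pairs and 1 for the others.

We subtract $|\bar\lambda\bar\lambda'|\,\xi^2-\theta(\xi)$ and $\lambda\lambda'\zeta^2$. Because the couplings have opposite signs, the terms with $z_uz_v$ cancel. For integer $z$, and up to an affine function, the ideal costs add up to

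$$\theta(\xi)-Rz_u^2-R'z_v^2\qquad\text{for some }R,R'>0.\tag{3}$$

For a marked vertical edge we subtract $\zeta^2$, where $\zeta$ is the form of its negative coupling, with coefficients $\lambda,\lambda'$. Since $g_ug_v=K$, this gives

$$-\zeta^2=|\lambda\lambda'|K(z_u-z_v)^2-Rz_u^2-R'z_v^2\qquad\text{for some }R,R'>0.\tag{4}$$

Let $\mathrm{viol}(z)$ be the sum, over all these edges, of the terms $\theta(\xi)$ and $|\lambda\lambda'|K(z_u-z_v)^2$. It is 0 if the integer vector $z$ is satisfying, and at least 1 otherwise. For integer $z$, the edge points have total ideal cost

$$\mathrm{viol}(z)-\sum_v(R_vz_v^2+S_vz_v)+\text{const},\qquad R_v\ge0.\tag{5}$$

**Vertex points.** These cancel the sum in (5). By (S2), a point of weight $\omega/(g_v\|e_{r(v)}\|)$ at $q_v(c)$ costs exactly $\omega|z_v-c|$ in $Q(z)$. Place such a point with $\omega=R_v$ for every $c\in\{0,\dots,N-1\}$. For integer $z_v$,

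$$\sum_{c=0}^{N-1}|z_v-c|=z_v^2-(N-1)z_v+\binom N2,$$

so the quadratic term cancels. The remaining linear term is canceled by extra weight at $q_v(0)$ or at $q_v(N-1)$, depending on its sign.

**Anchors.** Finally, place weight $W/\|e_{r(v)}\|$ at both ends of every slot $I_v$. In a canonical solution the two anchors of $v$ together cost $Wg_v(N-1)\le W\ell$, independently of $z$. Choose $W$ so that $Wk\ell$ exceeds the cost of all edge and vertex points in $Q(0)$, and every anchor outweighs all these points together.

**Proposition 11.** *Every optimal solution is canonical.*

*Proof.* We have $\mathrm{cost}(Q(0))<2Wk\ell\le W\Delta$. If a cell contains no facility, then by (S1) its anchors alone cost at least $W\Delta$. So an optimal solution has exactly one facility in each of the $k$ cells. By (S2), this facility serves the anchors of its cell.

Suppose that it is at distance $y>0$ from the slot, and move it to the nearer end of the slot. Its distance to both anchors drops by $y$. The other anchors are unaffected, and the distance of every edge or vertex point grows by at most $y$. By the choice of $W$ the cost decreases, a contradiction. □

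**Proposition 12.** *We can compute a number $\Psi_0$ such that the optimal cost is at most $\Psi_0+0.1$ if the grid instance is satisfiable, and at least $\Psi_0+0.9$ otherwise.*

*Proof.* Let $\Psi(z)$ be the cost of $Q(z)$ when the edge points are charged their ideal costs. There are $\mathcal O(m^2N^2)$ edge points, each with $\omega_c=\mathcal O(\ell)$. Hence, for large $C$,

$$|\mathrm{cost}(Q(z))-\Psi(z)|=\mathcal O(m^2N^2\ell^3/\Delta)\le0.1.$$

On every unit cube of the integer lattice, the edge points contribute a concave function to $\Psi$, and all other points contribute an affine one. So $\Psi$ attains its minimum at an integer vector. For integer vectors, the construction gives $\Psi(z)=\Psi_0+\mathrm{viol}(z)$ with $\Psi_0=\Psi(0)-\mathrm{viol}(0)$. The claim follows from Proposition 11. □

**Lemma 13.** *If the lines have a good cobweb, then the two-line $k$-median problem is NP-hard. Under ETH, it has no $f(k)\,n^{o(\sqrt k)}$ time algorithm for any computable $f$, and no $\Phi^{o(\log\Phi)}$ time algorithm for $\Phi$-bounded instances.*

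*Proof.* The construction has $n=\mathcal O(m^2N^2)$ points. Their number, coordinates and weights are at most some $U=2^{\mathcal O(m)}N^{\mathcal O(1)}$. All numbers lie in a fixed real algebraic number field and are computed in polynomial time.

To obtain integers, note that a facility farther than a suitable $\mathcal O(U)$ from the origin can be moved to the origin at no loss. Changing all coordinates and weights by $\mathcal O(U^{-3})$ therefore changes the optimum by $\mathcal O(1/U)$. So we can scale the plane about the crossing by $U^3$, multiply the weights by $U^3$, and round everything to integers, while keeping a gap in Proposition 12. We drop points of weight zero and merge coinciding points. The result is $\Phi$-bounded with $\Phi=2^{\mathcal O(m)}N^{\mathcal O(1)}$.

Together with Lemma 2, this is a polynomial reduction from the clique problem with $k=4h^2$, which proves NP-hardness. Under ETH, cliques of size $h$ cannot be detected in $f(h)|V|^{o(h)}$ time [2], which gives the second claim.

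For the last claim, recall that under ETH, 3-coloring a graph on $\nu$ vertices takes more than $2^{o(\nu)}$ time [7]. Split the vertices into $h=\lceil\sqrt\nu\,\rceil$ groups of size at most $h$. Let $G$ have a vertex for every proper coloring of a group, and join compatible colorings of different groups. Cliques of size $h$ in $G$ correspond to proper 3-colorings. Here $|V|\le h3^h$, so $\Phi=2^{\mathcal O(h)}$ and $\Phi^{o(\log\Phi)}=2^{o(\nu)}$. □

Theorem 8 and Lemmas 10 and 13 give the classification.

**Theorem 14.** *Fix two rational lines and the metric $L_1$ or $L_\infty$. If the lines are not twisted, the two-line $k$-median problem is solvable in polynomial time. If they are twisted, it is NP-hard. It can then be solved in $n^{\mathcal O(\sqrt k)}$ time, and in $\Phi^{\mathcal O(\log\Phi)}$ time on $\Phi$-bounded instances, and under ETH both exponents are optimal up to constant factors.*

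The reduction never uses the crossing itself, so it also applies to a single road.

**Corollary 15.** *In $L_1$ and $L_\infty$, the $k$-median problem is NP-hard when the facilities must lie on a simple polygonal path with four bends, given in the input.*

*Proof.* Take twisted lines through the origin and the instance above. For a large number $Z$, consider the simple path with vertices

$$e_1,\quad Ze_1,\quad Ze_0,\quad-Ze_0,\quad-Ze_1,\quad-e_1.$$

Let $Z$ be a large constant times the largest coordinate of the instance. Then the path contains the origin and all slots, so all canonical solutions remain available. A facility on one of its two edges outside $\chi$ can be moved to the origin at no loss, so no solution is cheaper than the optimum on $\chi$. □

## 6 Other Metrics

The corners of the square make the couplings exact, but the reduction tolerates a small error. This lets us treat smooth norms.

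**Lemma 16.** *Let $\alpha>1$ be rational and $\alpha\ne2$. Two perpendicular rational lines that are neither axis-parallel nor diagonal have a good cobweb in $L_\alpha$.*

*Proof.* The lines have normals $(s,1)$ and $(-1,s)$ for some $s>0$ with $s\ne1$. Let $1/\alpha+1/\beta=1$ and $\gamma=(1+s^\beta)^{1/\beta}$. We write points as $[X,Y]$ in the coordinates

$$X=(sx+y)/\gamma,\qquad Y=(-x+sy)/\gamma,$$

in which the two lines are the axes. By Hölder's inequality, the unit ball touches $X=1$ at $(s^{\beta-1},1)/\gamma^{\beta-1}$ and touches $Y=1$ at $(-1,s^{\beta-1})/\gamma^{\beta-1}$. In the new coordinates these points are $[1,-\varphi]$ and $[\varphi,1]$, where

$$\varphi=\frac{s^{\beta-1}-s}{1+s^\beta}.$$

We have $|\varphi|<1$, and $\varphi\ne0$ because $s\neq1$ and $\beta\ne2$. Swapping $X$ and $Y$ if necessary, assume $\varphi>0$.

The unit ball around $[1,1]$ touches the lines at $e_0=[1-\varphi,0]$ and $e_1=[0,1+\varphi]$. The unit ball around $[-1,1]$ touches them at $[0,1-\varphi]$ and $[-1-\varphi,0]$. Scaled by $(1+\varphi)/(1-\varphi)$, the second ball touches them at $e_1$ and at $-\mu e_0$, where

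$$\mu=\Bigl(\frac{1+\varphi}{1-\varphi}\Bigr)^2>1.$$

This defines the cobweb.

Fix $r\in\{0,1\}$, write $e=e_r$ and $e'=e_{r+1}$, and let the ball touching the lines at $e,e'$ have center $o$ and radius $\rho$. Neither $e-o$ nor $e'-o$ has a zero Cartesian coordinate. Near such a vector the norm is smooth, and its second derivative is positive in every non-radial direction. Taylor's formula gives

$$\begin{aligned}\|e-o+\varepsilon e-\varepsilon'e\|&=\rho+\kappa\varepsilon^2+\mathcal O(|\varepsilon|^3+|\varepsilon\varepsilon'|+\varepsilon'^2),\\\|e'-o+\varepsilon e'-\varepsilon'e\|&=\rho+\kappa'\varepsilon^2+\psi\varepsilon'+\mathcal O(|\varepsilon|^3+|\varepsilon\varepsilon'|+\varepsilon'^2),\end{aligned}$$

with algebraic constants $\kappa,\kappa'>0$ and $\psi\ne0$. The other linear terms vanish by tangency, and $\psi\neq0$ because the direction $e$ is not tangent at $e'$.

For $\delta=1$ take $\vartheta=-1/2$ or $\vartheta=1/2$, and for $\delta=-3$ take $\vartheta=-3/2$. In all three cases $|\vartheta|,|\delta-\vartheta|\le3/2$. Define

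$$\tau=t+\vartheta\Delta,\qquad y=\frac{\kappa\vartheta^2\Delta^2-\kappa'(\delta-\vartheta)^2\Delta^2+c\Delta}{\psi\tau},\qquad p=\tau o+ye.$$

Then $y=\mathcal O(\Delta^2/\tau)$. By homogeneity of the norm, for $|u|\le2\Delta$,

$$\begin{aligned}d(p,(\tau+u)e)&=\tau\rho+\kappa u^2/\tau+\mathcal O(\Delta^3/\tau^2),\\d(p,(\tau+u)e')&=\tau\rho+\kappa'u^2/\tau+\psi y+\mathcal O(\Delta^3/\tau^2).\end{aligned}\tag{6}$$

The designated points of a pattern have $u=-\vartheta\Delta+x$ and $u=(\delta-\vartheta)\Delta+x'$, so $|u|\le3\Delta/2+\ell$. All its other points, on either line, have $|u|\ge2\Delta$. By (6), each designated point is closer to $p$ than the points with $u=\pm2\Delta$ on its line. Distance from $p$ is convex along a line, so each designated point is the nearest point of the pattern on its line.

Put $\eta=\tau/\Delta$ and $D=\tau^2\rho/\Delta+\kappa\vartheta^2\Delta+c$. Substituting the designated points into (6) and using $\tau=\Theta(\Delta^3)$, we get

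$$\eta\cdot d(p,Q)=D+\min(\lambda x-c,\lambda'x')+\mathcal O(\ell^2/\Delta),$$

where $\lambda=-2\kappa\vartheta$ and $\lambda'=2\kappa'(\delta-\vartheta)$. The three choices of $\vartheta$ give the coefficients $(\kappa,3\kappa')$, $(-\kappa,\kappa')$ and $(3\kappa,-3\kappa')$, which have the required signs. □

The reduction also works when the facilities must be chosen from a given list on $\chi$. It suffices to list the points $q_v(z)$ with integer $z$, scaled and rounded along their lines. In this version we can show that the Euclidean metric is a real exception.

**Theorem 17.** *Fix two perpendicular rational lines that are neither axis-parallel nor diagonal. Let $\alpha=\infty$, or let $\alpha\ge1$ be rational with $\alpha\ne2$. Then the two-line $k$-median problem in $L_\alpha$ is NP-hard and, under ETH, has no $f(k)\,n^{o(\sqrt k)}$ time algorithm. This holds with or without a list of allowed facilities. In $L_2$, the version with a list is solvable for any two lines in polynomial time on a real RAM with square roots.*

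*Proof.* Such lines are twisted in $L_1$ and in $L_\infty$, so the lower bounds follow from Lemmas 10, 13 and 16.

In $L_2$ we apply Lemma 7, with the list as $\mathcal M$. For parallel lines, the time is the coordinate along the lines, and $\tau(B)$ is this coordinate of the center of $B$. For crossing lines, the tracks are the four rays and the time is the distance from the origin. For a unit vector $e$ we have $\|te-p\|^2=t^2-2t\langle e,p\rangle+\|p\|^2$. Hence the four sets of times at which the rays lie in a given disk $B$ are nested. We choose $\tau(B)$ in the smallest nonempty one. □
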